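\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\eop}{\hfill$\blacksquare$}
\begin{document}

\title{Sensor types of generic polynomial networks:\\ secure state estimation without subset search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An and Yang shorten the search for attacked sensors in a linear plant by grouping equivalent sensors into types, and they expect the types to be few. This paper determines the types for continuous-time plants $\dot x=A(t)x+u(t)+\varphi(x)$ on a directed graph whose strongly connected components have at least three nodes each. For almost every polynomial $\varphi$ of degree $d\ge2$ on the graph, and for all integrable $A$ and $u$, there is a null set of initial states outside which {\it every} sensor given by an elementary formula determines exactly the states upstream of those it reads. The null set depends on the plant and its input, but not on the sensor. On a strongly connected graph it lies in countably many curves, and there is only one type. Outside this set, $s$ attacks can be corrected if and only if every node is upstream of at least $2s+1$ sensors. On a compact set of states and with fine enough sampling, one fit per sensor followed by a median attains this bound, with an error linear in the measurement noise.
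\end{abstract}

\section{Introduction}

Secure state estimation (SSE) asks for the state of a plant when $s$ of its $p$ sensors report arbitrary data. For linear plants this is possible exactly under $2s$-sparse observability \cite{FTD,ST}. Finding the smallest set of attacked sensors is NP-hard, and checking sparse observability is coNP-complete \cite{MMST}. The nonlinear estimators of \cite{KLSES,CSH} also examine subsets of sensors, and they take redundant observability as a hypothesis.

An and Yang \cite{AY} proposed to categorize the sensors first. Two sensors have the same {\it analytic type} if their observability matrices have the same row space. Comparisons inside a type prune the search, and a median replaces it when each sensor alone observes the plant. The method is useful to the extent that types are few. This is supported in \cite{AY} by examples, and the nonlinear case is left for future work. For linear plants it can fail completely: under $\dot x=0$, nonproportional linear sensors always have different types.

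The classical genericity theorems do not count types. They perturb the sensor together with the plant \cite{Tak,Aey,GK}, or perturb the plant for a sensor fixed in advance \cite{NV}. The graph criteria of \cite{Joly,LSB,AAM} likewise concern prescribed or generic sensors. A count of types needs one plant for which all sensors are understood at once. McMahon \cite{McM} gave a special flow that is observed by every nonconstant continuous function. The closest work in method is that of Jaoui \cite{Jao}, on algebraic relations between solutions of autonomous polynomial systems with all coefficients generic.

This paper shows that a generic polynomial nonlinearity makes the type of a sensor a property of the interaction graph. We assume that each strongly connected component has at least three nodes. We allow every sensor built from arithmetic operations, exponentials and logarithms, and so also from radicals and trigonometric functions. Only the nonlinearity is generic. The linear part and the input are arbitrary integrable functions of time. Theorem 1 proves that, outside one null set of initial states, each such sensor determines precisely its upstream states, even if its formula is unknown. Theorem 2 deduces the exact number of correctable attacks and an estimator without subset search. The genericity condition is explicit and also holds for most integer coefficient vectors.

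{\bf Notation:} For an index set $S$, $x_S$ is the corresponding subvector and $S^c$ is the complement. The Jacobian of $f$ is $f_x$. All fields have characteristic zero, and $\bar L$ is the algebraic closure of $L$. The transcendence degree of $L(z)$ over $L$ is $\td(z/L)$. A tuple is {\it generic over $L$} if its entries are algebraically independent over $L$. The derivation of a differential field is $\delta$, and $\Omega_{M/L}$ is the module of K\"ahler differentials.

\section{Problem Formulation and Preliminaries}

Let $\mathcal G$ be a directed graph on $\{1,\dots,n\}$ without loops. Consider
\begin{equation}\label{plant}
\begin{aligned}
\dot x&=f(t,x):=A(t)x+u(t)+\varphi(x),\\
y_i&=h_i(t,x)+a_i(t)+v_i(t),\qquad i=1,\dots,p,
\end{aligned}
\end{equation}
on $[0,T]$. The $i$th entries of $A(t)x$ and $\varphi(x)$ involve only $x_i$ and those $x_j$ for which $j\to i$ is an edge. The polynomial $\varphi$ has real constant coefficients and terms of degrees $2,\dots,d$. The entries of $A$ and $u$ are known integrable functions. The $v_i$ are bounded noises. The attacks $a_i$ vanish outside a fixed unknown set of at most $s$ sensors. Solutions are absolutely continuous on $[0,T]$.

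We call the strongly connected components simply {\it components}. They are ordered as $V_1,V_2,\dots$ so that edges between them go forward. A set of nodes is {\it closed} if no edge enters it from outside. The states in a closed set form a self-contained subsystem.

{\bf Assumption 1.} The smallest component has $\nu\ge3$ nodes.

{\bf Definition 1 (Elementary sensor).} A {\it tower ring} is the last member of a chain
$$
R_0=\C[t,x],\qquad R_j=R_{j-1}[\alpha_j,\beta_j,\beta_j^{-1}],\qquad \beta_j=e^{\alpha_j},
$$
of rings of complex-valued analytic functions on a connected open set, where at each step $\alpha_j$ or $\beta_j$ belongs to $R_{j-1}$. A real function is {\it elementary} if near each point it belongs to a tower ring. An {\it elementary sensor} is an elementary function $h(t,x_J)$ on a connected open set, with $J\ne\emptyset$ and $\partial_jh\not\equiv0$ for all $j\in J$. Its {\it upstream set} $U(h)$ is the smallest closed set containing $J$.

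Tower rings are closed under partial differentiation. Ranges, bearings, power flows and neural networks with $\tanh$ units are elementary away from their singularities.

Two observability matrices have the same row space exactly when they have the same kernel. The definition of \cite{AY} therefore extends as follows.

{\bf Definition 2 (Sensor type).} Two sensors defined along a solution $x$ have the same {\it type at $x$} if, without attack and noise, they fail to distinguish $x$ from exactly the same solutions, among those along which both are defined.

We use four standard facts.
\begin{description}
\item[(F1)] In a $\Q$-algebra with a derivation, the minimal primes over a stable ideal are stable. A polynomial vector field tangent to a variety is tangent to its singular locus \cite{Sei}.
\item[(F2)] Let $L=\bar L$, and let $B\supset L[z]$ be a domain, finite over the polynomial ring $L[z]$. If $B$ is unramified over the complement of a Zariski closed set of codimension at least two, then $B=L[z]$. This combines purity of the branch locus with simple connectedness of affine space \cite{SGA}.
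\item[(F3)] Let $L\subset M$ be fields and let $\gamma_l\in L$ be linearly independent over $\Q$. If $\dd w_0=\sum_{l\ge1}\gamma_l\,\dd w_l/w_l$ in $\Omega_{M/L}$, then $w_0$ and all $w_l$ are algebraic over $L$ \cite{Ros}.
\item[(F4)] If a polynomial map $H:\C^r\to\C^r$ of degree $d$ has exactly $d^r$ zeros, and $\deg P<r(d-1)$, then $\sum_{H(\xi)=0}P(\xi)/\det H_x(\xi)=0$ (Euler--Jacobi formula \cite{GH}).
\end{description}
A derivation of a ring $M$ that preserves a subring $L$ acts on $\Omega_{M/L}$ by $\delta(a\,\dd b)=\delta a\,\dd b+a\,\dd\delta b$.

\section{Main results}

Section 3.1 states the condition on $\varphi$. Section 3.2 studies algebraic relations between two solutions. Section 3.3 passes to elementary sensors and nonsmooth inputs, and Section 3.4 gives the estimator.

\subsection{Generic Nonlinearities on a Graph}

Fix a component $V$, and put $r=|V|$ and $m=r-1$. Let $\varphi^{(l)}_V$ be the part of $\varphi_V$ of degree $l$. Setting the variables outside $V$ to zero in $\varphi^{(d)}_V$, $\partial_i\varphi^{(d)}_V$ and $\varphi^{(d-1)}_V$ defines $F_V$, $F_V^i$ and $G_V$, respectively. We write $F=F_V$ when $V$ is clear.

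A {\it Darboux point} is a nonzero $\xi\in\C^r$ with $F(\xi)=\xi$, and $\C\xi$ is a {\it Darboux line}. Note that $F_x(\xi)\xi=d\xi$. The {\it trace} of the line is $\operatorname{tr}F_x(\xi)$. Its {\it exponents} $\mu_1,\dots,\mu_m$ are the eigenvalues of $F_x(\xi)-I$ on $\C^r/\C\xi$.

{\bf Assumption 2.} The following hold for every component $V$.
\begin{description}
\item[(A1)] $F$ vanishes only at $0$, and $F(x)=x$ has $d^r$ distinct solutions. Thus there are $N=(d^r-1)/(d-1)$ Darboux lines, with $d-1$ Darboux points on each.
\item[(A2)] Each line has distinct exponents. Its trace differs from that of every other Darboux line of every component.
\item[(A3)] The automorphisms of $\C$ that fix the coefficients of $F$ act transitively on the triples consisting of a line and an ordered pair of its distinct exponents.
\item[(A4)] The family $\{F_V^i\}_{i\in V}$ is linearly independent. It remains so after adding any one $F_V^j$, where $j\notin V$ has an edge into $V$. If $d\ge3$, it also remains so after adding $G_V$.
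\end{description}
For rational $\varphi$ these conditions can be checked by a finite algebraic computation.

{\bf Lemma 1.} Under Assumption 1, Assumption 2 holds whenever the coefficients of $\varphi$ allowed by $\mathcal G$ are algebraically independent over $\Q$, and hence for almost every $\varphi$. The proportion of integer coefficient vectors with entries in $[-H,H]$ that satisfy it tends to one as $H\to\infty$.

{\bf Proof.} Let the coefficients be algebraically independent. Condition (A1) is Zariski open and holds for $\varphi_i=x_i^d$. Each requirement in (A4) is also open. It holds after adding $x_jx_l^{d-1}$, respectively $x_l^{d-1}$, to one entry $\varphi_i$ of this example, where $j\to i$ is the given edge and $l\to i$ is an edge inside $V$.

{\it Darboux points.} Suppose that a Darboux point $\xi$ has support $S\ne V$. The equations $F_l(\xi)=\xi_l$, $l\in S$, have finitely many solutions supported in $S$, by the argument for (A1). So $\xi$ is algebraic over their coefficients. Some edge $j\to i$ leads from $S$ to $V\setminus S$. Then $F_i(\xi)=0$ is a relation involving the coefficient of $x_j^d$ in $F_i$, which is impossible.

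Thus $\Xi=\operatorname{diag}(\xi)$ is invertible, and $\tilde F(x)=\Xi^{-1}F(\Xi x)$ fixes $\mathbf 1$. The field $\Q(F,\xi)$ is generated by $\xi$ and by the coefficients of the $\tilde F_i$ other than those of $x_i^d$. These generators are as numerous as the coefficients of $F$, so they are algebraically independent. Mapping them to the generators of another Darboux point fixes $F$. Hence all Darboux points are conjugate.

{\it Exponents.} Give the edge $e=(j\to i)$ the weight $w_e=\partial_j\tilde F_i(\mathbf 1)$. The weights are independent linear forms in the generators, so $\Q(F,\xi)$ is purely transcendental over $\Q(w)$. We have $\tilde F_x(\mathbf 1)=dI-\Lambda$, where $\Lambda$ is the weighted Laplacian. Up to a shift by $d-1$, the exponents are the roots of
$$
\chi(\lambda)=\lambda^{-1}\det(\lambda I+\Lambda)=\sum_{\text{forests }\Phi}\lambda^{m-|\Phi|}\prod_{e\in\Phi}w_e .
$$
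This is the matrix-forest formula \cite{Cha}. A forest is an edge set with no directed cycle and at most one edge entering each node.

The polynomial $\chi$ is irreducible for every strongly connected multigraph with at least two nodes. Indeed, in a factorization both factors are homogeneous and may be taken monic in $\lambda$, and each weight occurs in exactly one of them. This splits the edges into two classes such that a set is a forest exactly when both of its parts are. Two edges entering one node then have the same class, and so do the edges of a directed cycle. By strong connectivity there is only one class. The other factor is a power of $\lambda$, and it equals $1$ because $\chi(0)\ne0$.

Now take the union of a spanning out-tree and a spanning in-tree with a common root. This subgraph is strongly connected, and a leaf of the in-tree has just one entering edge $e$ in it. Its polynomial is $P+w_eQ$, where $Q$ is the polynomial of the multigraph obtained by contracting $e$ and deleting loops. So $Q$ is irreducible of degree $m-1$. By Hensel's lemma, $Q+P/w_e$ has an irreducible factor of degree $m-1$ over the Laurent series in $1/w_e$. The Galois group for the subgraph is therefore doubly transitive. By specialization it embeds in that of $\chi$. This proves (A3) and the distinctness of the exponents.

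{\it Traces.} The monic polynomial $\Pi$ whose roots are the $N$ traces is a power of an irreducible polynomial over $\Q(F)$. Its coefficients are continuous where (A1) holds. For $F_i=x_i^d$, a Darboux point with $l$ nonzero entries has trace $ld$. Take an edge $1\to2$ of $V$ and add $\varepsilon x_2x_1^{d-1}$ to $F_2$. The first coordinate axis now has trace $d+\varepsilon$, and the other axes keep trace $d$. For small $\varepsilon\neq0$ this gives a simple root of $\Pi$ that varies with $\varepsilon$. So the generic traces are distinct and transcendental. Different components have independent coefficients, and (A2) follows.

Conditions (A1), (A2) and (A4) define a nonempty Zariski open set. Condition (A3) expresses the irreducibility of the finite cover formed by the triples. The last assertion thus follows from the quantitative Hilbert irreducibility theorem \cite[Ch.~3]{Ser}. \eop

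The next lemma adapts arguments of Coutinho and Pereira \cite{CP} and of Lins Neto and Soares \cite{LS} on generic foliations. Its first step is Bott's vanishing argument.

{\bf Lemma 2.} Under Assumptions 1 and 2, every trace is irrational, and $1,\mu_1,\dots,\mu_m$ are linearly independent over $\Q$ at every line. The only irreducible algebraic cones to which $F$ is tangent are $\{0\}$, the Darboux lines and $\C^r$.

{\bf Proof.} The traces are distinct and conjugate, so they are irrational, and so is $\sum\mu_j$. The space $\{c\in\Q^m:\sum c_j\mu_j\in\Q\}$ is invariant under a doubly transitive group and omits $\mathbf 1$. It is therefore zero or the hyperplane $\sum c_j=0$. In the second case $\mu_1-\mu_2$ would be a nonzero rational number conjugate to its negative.

Pass to $\mathbb P^m$, with rational linear coordinates in which no Darboux line lies in $x_1=0$. In the chart $x=(1,\eta)$, $F$ induces the vector field
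\begin{equation}\label{W}
W=(F_2,\dots,F_r)-F_1\eta .
\end{equation}
It extends to a section of $T\mathbb P^m\otimes\mathcal O(d-1)$ whose zeros are the Darboux lines. At a zero, $F_1\ne0$ and $W_\eta/F_1$ has eigenvalues $\mu_j$.

(a) {\it Every nonempty invariant projective variety contains a zero.} A minimal such variety $Z$ is irreducible and smooth by (F1). Suppose that it contains no zero. Then $k=\dim Z\ge1$, and $F$ and the Euler field $E$ are independent on the punctured cone over $Z$. A partition of unity gives a smooth $\C^*$-invariant $(1,0)$-form $\theta$ there with $\theta(E)=1$ and $\theta(F)=0$. This is a connection on the tautological bundle, so $\int_Z(\bar\partial\theta)^k$ is a nonzero multiple of $\deg Z$. But $\iota_F\bar\partial\theta=-\bar\partial(\theta(F))=0$. The top-degree form $(\bar\partial\theta)^k$ thus vanishes, a contradiction.

(b) {\it Local structure.} At a zero the exponents are nonresonant. So $W/F_1=\sum\mu_j\eta_j\partial_j$ in suitable formal coordinates. Distinct monomials have distinct eigenvalues, so every invariant ideal is monomial. The formal germ of an invariant variety is thus a union of coordinate subspaces, each labelled by a set of exponents. By (a), an irreducible invariant variety of positive dimension contains one of the $mN$ formal axes. It remains to prove that each axis is Zariski dense. The closures of the axes are irreducible and invariant. By (A3) they are conjugate, so they have a common dimension $k$.

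(c) {\it The case $1<k<m$ is impossible.} Let $Z$ be the closure of an axis. This axis lies in a $k$-dimensional coordinate subspace of the germ of $Z$. By (A3), some automorphism fixes the axis, and hence $Z$, but moves that subspace. The axis then lies in two branches of $Z$, and so in its singular locus. This contradicts its density in $Z$.

(d) {\it The case $k=1$ is impossible.} Let $C$ be the union of the closures, of degree $e$. By (F1) it is smooth away from the zeros. On its normalization, $W$ has exactly $mN$ zeros, all simple. The Euler characteristic of the normalization is at most $2e$, so $mN\le(d+1)e$.

We may take $x_1=0$ transverse to $C$. Define a meromorphic form $\omega$ on the normalization by $\omega(W)=F_1$. Its residue on an axis with exponent $\mu$ is $1/\mu$. In a chart $x_2=1$ it reads $F_1\,\dd x_1/(x_1(F_1-x_1F_2))$, so it has residue $1$ at each of the $e$ points on $x_1=0$. Hence $e=-\sum1/\mu$, summed over all axes. Apply (F4) to $H=F-x$ and $P=\operatorname{tr}\operatorname{adj}H_x$. The result is $-r+N+(d-1)\sum1/\mu=0$. Consequently
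$$
(r-1)N\le\frac{d+1}{d-1}(N-r).
$$
For $(r,d)=(3,2)$ this reads $14\le12$. In all other cases $(d+1)/(d-1)\le r-1$, so it is again false. \eop

The statement on cones holds over every algebraically closed field containing the coefficients of $F$. Indeed, a cone is defined over a finitely generated field, which embeds in $\C$ with those coefficients fixed.

\subsection{Algebraic Relations Between Two Solutions}

Assumptions 1 and 2 are in force from now on. Differential fields contain the coefficients of $\varphi$ as constants. Solutions in this subsection lie in a differential field extension, which we may take algebraically closed.

A {\it block equation over $L$} is $\delta z=F_V(z)+g(z)$, where $g$ is a polynomial over $L$ of degree less than $d$. A {\it cascade} is an ordered list of such equations in which each $g$ may also depend polynomially on the earlier blocks. The state equation in (\ref{plant}) has this form. So do the equations for $x_{S^c}$ when $S$ is closed and $x_S$ lies in $L$.

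The use of leading forms below is in the spirit of Umemura's treatment of the first Painlev\'e equation \cite{Ume}.

{\bf Lemma 3.} Let $z$ solve a block equation of size $r$ over $L$.
\begin{description}
\item[i)] $\td(z/L)\in\{0,1,r\}$.
\item[ii)] If $\td(z/L')=1$ for a differential field $L'\supset L$, then $\td(z/L)=1$.
\end{description}

{\bf Proof.} Take $L$ and $L'$ algebraically closed.

i) The ideal of $z$ over $L$ is stable under differentiation along the equation. If $P$ has leading form $P_*$, then $F\cdot\nabla P_*$ is zero or is the leading form of the derivative of $P$, because $d\ge2$. The leading forms therefore define an $F$-invariant cone of dimension $\td(z/L)$. Apply (F1) and Lemma 2.

ii) Take a place at infinity of the curve of $z$ over $L'$, and let $z_1$ have a pole of maximal order there. Write $z=(1,\eta)/w$ and expand $\eta=\sum_{q\ge0}c_qw^q$ as a Puiseux series over $L'$. Let $\delta_0$ differentiate its coefficients. With $W$ as in (\ref{W}), the equation becomes
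$$
w^{d-1}\delta_0\eta-\bigl(F_1(1,\eta)+wP_1\bigr)w\,\partial_w\eta=W(\eta)+wP_2 ,
$$
where $P_1,P_2$ are polynomials in $(w,\eta)$ over $L$. The constant term gives $W(c_0)=0$, so $c_0$ lies in $L^m$. For $q>0$, the vector $(W_\eta(c_0)+qF_1(1,c_0)I)c_q$ is a polynomial over $L$ in earlier coefficients and their derivatives. This matrix is invertible, since the exponents are irrational. So all $c_q$ lie in $L^m$.

Expand a polynomial that vanishes at $z$ in a basis of $L'$ over $L$. Each of its parts vanishes on the series. Hence the ideal of the curve is generated over $L$. \eop

Applying i) block by block gives the following for a cascade of dimension $n'$:
\begin{equation}\label{gap}
\td(z/L)=n'\quad\text{or}\quad\td(z/L)\le n'-\nu+1\le n'-2 .
\end{equation}
Call an extension {\it small} if it is the union of a well-ordered chain of differential extensions, each step having transcendence degree at most one. Algebraic closure and adjunction of constants are small. By (\ref{gap}), {\it a generic solution stays generic over a small extension}.

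We also need expansions along hypersurfaces. Let $z$ be a generic solution of a cascade over $L=\bar L$, and let $P\in L[z]$ be irreducible, say involving $z_1$. Then $P$ does not divide $\delta P$, since otherwise $L[z]/(P)$ would give a solution violating (\ref{gap}). Let $\rho\in\overline{L(z_2,\dots,z_{n'})}$ be a root of $P$, and put $\sigma=z_1-\rho$. Algebraic functions of $z$ have Puiseux expansions in $\sigma$. On these, $\delta$ acts as $(\delta\sigma)\partial_\sigma$ plus an operator that does not lower orders. The value $\kappa$ of $\delta\sigma$ at $\sigma=0$ is nonzero because $P\nmid\delta P$. Thus
\begin{equation}\label{puis}
\delta(c\sigma^q+\cdots)=q\kappa c\,\sigma^{q-1}+\cdots ,
\end{equation}
where the dots have higher order. A function whose expansions all have nonnegative order, for every $P$, is integral over $L[z]$.

{\bf Lemma 4.} Let $z$ be a generic solution of a cascade $\delta z=f(z)$ over $L=\bar L$.
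\begin{description}
\item[i)] A $\delta$-stable domain $B\supset L[z]$ that is finite over $L[z]$ equals $L[z]$.
\item[ii)] Let $M$ be a finite extension of $L(z)$. A closed form $\omega\in\Omega_{M/L}$ with $\delta\omega=0$ is zero.
\end{description}

{\bf Proof.} i) The annihilator of $\Omega_{B/L[z]}$ in $L[z]$ is nonzero. It is stable, since $(\delta a)\omega=\delta(a\omega)-a\,\delta\omega$. By (F1), each of its minimal primes defines a nongeneric solution. By (\ref{gap}) its zero set has codimension at least two, and (F2) applies.

ii) Write $\omega=\sum w_j\,\dd z_j$. Then $\delta w=-f_z^Tw$, so (\ref{puis}) excludes expansions of $w$ of negative order. Part i), applied to $L[z,w]$, shows that $w$ is polynomial. Hence $\omega=\dd P$ with $P\in L[z]$, and $\delta P\in L$. The field $L(P)$ is a small extension, so $z$ is generic over it. This forces $P\in L$. \eop

{\bf Lemma 5.} Let $z$ and $z'$ solve block equations over $L=\bar L$ with leading parts $F_V$ and $F_{V'}$. Suppose that $z$ is generic over $L$ but not over $L(z')$. Then $V'=V$ and $z'=\zeta z+b$, where $\zeta^{d-1}=1$ and $b\in L^r$.

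{\bf Proof.} Write the equations as $\delta z=f(z)$ and $\delta z'=f'(z')$, with leading parts $F$ and $F'$. By Lemma 3, $z$ is algebraic over $L(z')$. So $\td(z'/L)\ge3$, and $z'$ is generic over $L$. By symmetry $z'$ is algebraic over $L(z)$. The matrix $J=\partial z'/\partial z$ is therefore square and invertible. Differentiating the equation of $z'$ gives $\delta J=f'_{z'}J-Jf_z$, and hence
\begin{equation}\label{det}
\delta(\det J)/\det J=\operatorname{div}f'(z')-\operatorname{div}f(z).
\end{equation}

Suppose that $z'=c\sigma^{-q}+\cdots$ along some hypersurface, with $q>0$ and $c\ne0$. Since $F'(c)\ne0$, formula (\ref{puis}) gives $q=1/(d-1)$ and $F'(c)=-q\kappa c$. So $c$ spans a Darboux line. Let $\vartheta$ be its trace, and let $q'\in\Q$ be the order of $\det J$. The coefficients of $\sigma^{-1}$ in (\ref{det}) give $q'\kappa=-q\kappa\vartheta$. This contradicts the irrationality of $\vartheta$.

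Thus $z'$ is integral over $L[z]$. By Lemma 4 it is a polynomial in $z$, of some degree $k\ge1$. Now $\delta z'$ has degree at most $k+d-1$, while $f'(z')$ has degree $kd$ by (A1). So $k=1$. We obtain $z'=Jz+b$, with $J$ and $b$ over $L$ and $F'(JX)=JF(X)$.

The map $J$ carries Darboux points to Darboux points with the same trace. By (A2), $V'=V$ and $J$ acts on each Darboux line by a $(d-1)$th root of unity. Since $N>d-1$, two lines have the same root $\zeta$. The subspace $\ker(J-\zeta I)$ has dimension at least two, and $F$ maps it into itself. By Lemma 2 it is the whole space. \eop

{\bf Proposition 1.} Let $x$ and $x'$ solve $\delta x=Ax+u+\varphi(x)$, where $A$ respects $\mathcal G$ and $A,u$ have entries in a differential field $K$. If $x$ is generic over $K$, there is a closed set $S$ such that $x'_S=x_S$ and $x_{S^c}$ is generic over $K(x')$.

{\bf Proof.} Put $L_j=K(x_{V_1},\dots,x_{V_{j-1}})$. Call $V_j$ {\it free} if $x_{V_j}$ is generic over $L_j(x')$. The entries of $x$ in all free components are jointly generic over $K(x')$. It suffices to show by induction that, if $V=V_j$ is not free, then $x'_V=x_V$ and no edge enters $V$ from a free component.

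Adjoin $x'_{V_1},x'_{V_2},\dots$ to $L_j$ in this order, and apply Lemma 5 at the step where $x_V$ ceases to be generic. This must be step $j$, and $x'_V=\zeta x_V+b$. Here $b$ lies in the algebraic closure of $L_j(x'_{V_1},\dots,x'_{V_{j-1}})$, over which $x_V$ is generic. Substitute this into the equation of $x'_V$, and compare the terms of degree $d-1$ in $x_V$:
\begin{equation}\label{cmp}
\sum_{i\in V}b_iF_V^i+\sum_{i\notin V}(x'_i-\zeta x_i)F_V^i=(\zeta-1)G_V .
\end{equation}
For $d=2$ we have $\zeta=1$, and the terms containing $A$ cancel.

Suppose that $i_0\notin V$ has an edge into $V$. By (A4), a linear functional applied to (\ref{cmp}) gives $\sum_{i\notin V}\gamma_i(x'_i-\zeta x_i)\in\bar K$, with $\gamma_i\in K$ and $\gamma_{i_0}\ne0$. Only earlier components occur in this sum, and $x_i=x_i'$ on those that are not free. Genericity over $K(x')$ forces $\gamma_i=0$ on the free ones. So $i_0$ is not in a free component. The relation now reads $(1-\zeta)\sum\gamma_ix_i\in\bar K$, which gives $\zeta=1$.

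If no edge enters $V$, then $\zeta=1$ follows from $d=2$, or from (\ref{cmp}) and (A4). In either case (\ref{cmp}) reduces to $\sum b_iF_V^i=0$, so $b=0$. \eop

\subsection{Sensor Types Based on Upstream Sets}

Let $K$ be as in Proposition 1, and let it contain $\C(t)$, with $\delta\C=0$ and $\delta t=1$. An {\it evaluation} of a tower ring $R$ at a solution $x$ is a $\C[t]$-algebra homomorphism $P\mapsto\langle P\rangle$ that sends the coordinates to $x$ and satisfies
$$
\delta\langle P\rangle=\langle\partial_tP\rangle+\sum_j\langle\partial_jP\rangle\,\delta x_j .
$$
It is {\it faithful} if $P=0$ whenever $P$ and all its partial derivatives evaluate to zero. The field $K(\langle R\rangle)$ is a small extension of $K(x)$.

The next proof uses the method of invariant differentials of Ax and Rosenlicht \cite{Ax,Ros}, which also underlies the theory of elementary first integrals \cite{PS}.

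{\bf Lemma 6.} Let $S$ be closed, and let $z=x_{S^c}$ be generic over a differential field $L\supset K(x_S)$. Put $M=L(\langle R\rangle)$, and let $\mathcal W\subset\Omega_{M/L}$ be spanned by the forms $\omega_j=\dd\langle\alpha_j\rangle-\dd\langle\beta_j\rangle/\langle\beta_j\rangle$. Then the $\dd x_i$, $i\notin S$, form a basis modulo $\mathcal W$, and
\begin{equation}\label{chain}
\dd\langle P\rangle\equiv\sum_{i\notin S}\langle\partial_iP\rangle\,\dd x_i\pmod{\mathcal W},\qquad P\in R .
\end{equation}

{\bf Proof.} Both sides of (\ref{chain}) are derivations in $P$. They agree on $R_0$, and by induction on each $\alpha_j$ and $\beta_j$. So only independence needs proof. For this we may enlarge $L$ by a small extension. Assume that it is algebraically closed and contains all constants of the ambient field.

We have $\delta\omega_j=0$. Choose a maximal subfamily of the $\omega_j$ whose images in $\Omega_{M/L(z)}$ are independent. Every other image is a combination of these, and applying $\delta$ shows that its coefficients are constants. Let $\omega=\sum c_j\omega_j$ be any combination with constant coefficients and zero image. Write $c_j=\sum_l\gamma_lk_{lj}$, with integers $k_{lj}$ and constants $\gamma_l$ independent over $\Q$. Then
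$$
\omega=\dd w_0-\sum_l\gamma_l\frac{\dd w_l}{w_l},\qquad w_0=\sum_jc_j\langle\alpha_j\rangle,\qquad w_l=\prod_j\langle\beta_j\rangle^{k_{lj}} .
$$
By (F3), $w_0$ and the $w_l$ are algebraic over $L(z)$. Also $\delta w_0=\sum\gamma_l\,\delta w_l/w_l$. So $\omega$ comes from a closed form on a finite extension of $L(z)$ that is killed by $\delta$. By Lemma 4 it is zero. The chosen subfamily therefore spans $\mathcal W$, and $\mathcal W$ injects into $\Omega_{M/L(z)}$. This means that $\mathcal W$ meets the span of the $\dd x_i$ only in zero. \eop

{\bf Proposition 2.} Let the solution $x$ be generic over $K$. Let the sensor $h$ belong to a tower ring $R$ with a faithful evaluation at $x$, and put $U=U(h)$ and $y=\langle h\rangle$.
\begin{description}
\item[i)] If $x'$ is a solution and $y$ lies in a small extension of $K(x')$, then $x'_U=x_U$.
\item[ii)] The entries of $x_U$ lie in $K(y,\delta y,\delta^2y,\dots)$.
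\item[iii)] If $\delta\psi=f_x(x)\psi$ and $\sum_i\langle\partial_ih\rangle\psi_i=0$, then $\psi_U=0$.
\end{description}

{\bf Proof.} Suppose that $\langle P\rangle=0$. Lemma 6 with $S=\emptyset$ gives $\langle\partial_iP\rangle=0$ for all $i$, and then $\langle\partial_tP\rangle=0$. By iteration and faithfulness, $P=0$. So the evaluation is injective.

i) Take $S$ from Proposition 1, and let $L$ be the small extension. Then $x_{S^c}$ is generic over $L$, and $\dd y=0$ over $L$. Lemma 6 and injectivity give $\partial_ih=0$ for $i\notin S$. As $S$ is closed, $U\subset S$.

ii) Put $M=K(\langle R\rangle)$ and $E=K(y,\delta y,\dots)$. Suppose that $x_i\notin E$ for some $i\in U$. Then $x_i\otimes1-1\otimes x_i$ is nonzero in the reduced ring $M\otimes_EM$, so it avoids a minimal prime. This prime is stable by (F1). Its residue field contains two copies of $M$, with the same $y$ and different $x_i$. This contradicts i).

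iii) By Lemma 6 there is a $K$-derivation $\partial$ on $M$ that kills $\mathcal W$ and has $\partial x=\psi$. The commutator $[\partial,\delta]$ is a $K$-derivation that kills $x$ and $\mathcal W$, so it is zero. By (\ref{chain}), $\partial y=0$. Hence $\partial$ vanishes on $E$, and ii) gives $\psi_U=0$. \eop

Proposition 2 does not apply directly to (\ref{plant}), because $A$ and $u$ need not be differentiable anywhere. We will show that a large set of bad initial states would itself generate a differential field in which they can be replaced.

{\bf Theorem 1.} Let Assumptions 1 and 2 hold, and let $A$ and $u$ in (\ref{plant}) be any integrable functions. There is a set $\mathbb E\subset\R^n$, depending only on $(A,u,\varphi)$ and contained in countably many analytic submanifolds of dimension at most $n-\nu+1$, with the following property. Let $x$ be a solution with $x(0)\notin\mathbb E$. Let $h$ be any elementary sensor defined along $x$ on an open interval $I\subset[0,T]$, and put $U=U(h)$.
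\begin{description}
\item[i)] A solution $x'$ satisfies $h(t,x'(t))=h(t,x(t))$ on $I$ if and only if $x'_U=x_U$.
\item[ii)] If $h'(t,x'(t))=h(t,x(t))$ on $I$ for a solution $x'$ and any elementary function $h'$, then $x'_U=x_U$.
\item[iii)] If $\dot\psi=f_x(t,x)\psi$, and $h_x(t,x)\psi=0$ on $I$, then $\psi_U=0$.
\end{description}

{\bf Proof.} Statement i) follows from ii). Let $\mathbb E$ be the set of initial states for which ii) or iii) fails for some data. Put $e=n-\nu+1$. Call a set {\it negligible} if it lies in countably many analytic submanifolds of dimension at most $e$. Suppose that $\mathbb E$ is not negligible. Then neither is the set $\mathbb E_I$ of states with a failure on $I$, for some $I$ with rational endpoints.

{\it Step 1: a sequence of bad solutions.} The real points of transcendence degree at most $e$ over a countable field form a negligible set. The flow maps are analytic diffeomorphisms between open sets. So we can successively choose solutions $x^1,x^2,\dots$ starting in $\mathbb E_I$ such that
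\begin{equation}\label{big}
\td\bigl(x^1(t),\dots,x^k(t)/\Q\bigr)\ge k(e+1)\quad\text{for all $k$ and all rational $t\in I$.}
\end{equation}
For each $k$ fix data witnessing the failure.

{\it Step 2: a field.} We choose open intervals $I_k\subset I$, each with closure inside the previous one. First make $I_k$ so short that the functions $h$ and $h'$ of the $k$th witness each belong to a single tower ring along it. The $k$th {\it group} of functions consists of $t$, the entries of $x^k$, those of $x'$ or $\psi$, and the generators of the tower rings restricted to their solutions.

Consider the ideal of complex polynomial relations among the first $k$ groups on an interval. It grows when the interval shrinks. By Noetherianity we can shrink $I_k$ until the ideal is the same on all subintervals. It is then prime, since a nonzero continuous function has no zero on some subinterval.

Take $t^*\in\bigcap I_k$. The germs at $t^*$ of all groups generate a $\C$-algebra $\mathcal R$, which is a domain. Let $\mathcal F$ be its fraction field. A relation among the first $k$ groups holds in $\mathcal F$ exactly when it holds on $I_k$. Evaluating at a rational point of $I_k$ and using (\ref{big}) gives
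\begin{equation}\label{big2}
\td(x^1,\dots,x^k/\Q)\ge k(e+1)\quad\text{in }\mathcal F .
\end{equation}

{\it Step 3: a derivation.} List the entries of $u$ and the entries of $A$ allowed by $\mathcal G$ as $c_1(t),\dots,c_\ell(t)$. By the chain rule, each generator $w$ satisfies
$$
\dot w=p_{w,0}+\sum_lc_l(t)\,p_{w,l}\quad\text{almost everywhere,}
$$
where the $p_{w,l}$ are polynomials in the group of $w$. For each relation $P$ among the generators, put $P_l=\sum_wp_{w,l}\,\partial P/\partial w\in\mathcal R$. Then $P_0+\sum c_l(t)P_l=0$ almost everywhere near $t^*$.

The linear system $P_0+\sum\hat c_lP_l=0$, taken over all relations $P$, has a solution $\hat c\in\mathcal F^\ell$. Otherwise a finite $\mathcal R$-linear combination of its equations would read $Q=0$ with $0\ne Q\in\mathcal R$. Substituting $c(t)$ would show that the continuous germ $Q$ vanishes almost everywhere, which is impossible. Therefore
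$$
\delta w=p_{w,0}+\sum_l\hat c_l\,p_{w,l}
$$
defines a $\C$-linear derivation of $\mathcal F$.

All $x^k$, and their witnesses $x'$ or $\psi$, now solve the state or variational equation with $\hat c$ in place of $c$. Restriction of a tower ring to its solution is an evaluation. It is faithful, since an analytic function is determined by its derivatives at one point.

{\it Step 4: counting.} The vector $\hat c$ involves finitely many groups and finitely many complex numbers. Together with the coefficients of $\varphi$ and of the corresponding $p_{w,l}$, these generate over $\Q$ a differential field $K_0\ni t$ of finite transcendence degree $e_0$.

Since $U$ is closed, uniqueness of solutions shows that the inequality $x'_U\ne x^k_U$ or $\psi_U\ne0$ of the $k$th witness holds at all times, and so holds in $\mathcal F$. By Proposition 2, $x^k$ is not generic over $K=K_0\C$. This extension is small, so $x^k$ is not generic over $K_0$ either. By (\ref{gap}), $\td(x^k/K_0)\le e$ for every $k$. Hence $\td(x^1,\dots,x^k/\Q)\le e_0+ke$, which contradicts (\ref{big2}) for $k>e_0$. \eop

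{\bf Corollary 1.} Under Assumptions 1 and 2, two elementary sensors have the same type at a solution starting outside $\mathbb E$ if and only if they have the same upstream set. If $\mathcal G$ is strongly connected, there is a single type and $\mathbb E$ lies in countably many curves. If $A$ and $u$ are analytic, then $x_{U(h)}$ is locally a rational function of the output of $h$ and finitely many of its derivatives, with coefficients meromorphic in $t$.

{\bf Proof.} Equal upstream sets give equal types by Theorem 1. If node $j$ lies in just one of them, a small change of $x_j(0)$ alters just one output. A strongly connected graph has $\nu=n$ and one nonempty closed set. For the last claim, apply Proposition 2 ii) in the field of meromorphic germs in $(t,x)$, with $\delta=\partial_t+f\cdot\nabla$ and with $K$ the germs in $t$. \eop

The last statement lets the output of one sensor be computed from that of any other of its type, wherever the denominators are nonzero. It is the nonlinear counterpart of the matrices $T_{ij}$ of \cite{AY}.

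{\bf Remark 1.} Theorem 1 ii) separates a class of faults from attacks. Suppose that a fault replaces $h$ by an unknown elementary sensor with the same upstream set. Examples are a nonzero gain, an offset, a polynomial drift, an added sinusoid and a $\tanh$ saturation. Every elementary explanation of the faulty record still has the correct upstream state, even if all sensors are faulty. This concerns exact data, and no noise bound is claimed for it.

\subsection{SSE Algorithm Based on Upstream Sets}

Let $h_1,\dots,h_p$ be elementary sensors, and put $\mathbb S_j=\{i:j\in U(h_i)\}$. Let $\mathbb X$ be a compact set of initial states whose solutions exist and stay in the domains of all sensors on $[0,T]$. Given finitely many sampling times, let $\mathcal O_i(x)$ be the vector of noise-free samples of sensor $i$ from the initial state $x$. For the true state $x^*$ the data are
$$
Y_i=\mathcal O_i(x^*)+\mathbf a_i+\Psi_i,\qquad\|\Psi_i\|_\infty\le\bar\Psi .
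$$

{\bf Algorithm 1.} Upstream median
\smallskip\hrule\smallskip
1: {\it Offline:} compute the sets $\mathbb S_j$ by graph search;\\
2: {\it Online:} for each sensor $i$, pick $\hat x^i\in\arg\min_{x\in\mathbb X}\|Y_i-\mathcal O_i(x)\|_\infty$;\\
3: {\bf return} $\hat x$ with $\hat x_j=\operatorname{median}\{\hat x^i_j:i\in\mathbb S_j\}$.
\smallskip\hrule\medskip

{\bf Theorem 2.} Let Assumptions 1 and 2 hold, and let $x^*\in\mathbb X\setminus\mathbb E$.
\begin{description}
\item[i)] Suppose that $|\mathbb S_j|\ge2s+1$ for all $j$. There are $c,\Delta>0$, depending on the system, $\mathbb X$ and $x^*$, with the following property. If every point of $[0,T]$ is within $\Delta$ of a sampling time, then $\|\hat x-x^*\|_\infty\le c\bar\Psi$ for every $\bar\Psi\ge0$ and every attack on at most $s$ sensors.
\item[ii)] If $|\mathbb S_j|\le2s$ for some $j$ and $x^*$ is interior to $\mathbb X$, then $x^*$ and another state of $\mathbb X$ can produce identical noise-free data under such attacks.
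\end{description}

{\bf Proof.} i) Fix $i$ and put $U=U(h_i)$. The output $\Phi(x)\in C[0,T]$ is a continuously differentiable function of the initial value $x_U$. Consider the quotients
$$
\frac{\Phi(x)-\Phi(x^*)}{\|x_U-x^*_U\|_\infty},\qquad x\in\mathbb X,\quad x_U\ne x^*_U ,
$$
together with the derivatives of $\Phi$ at $x^*$ in the unit directions of $\R^U$. These functions form a compact subset of $C[0,T]$. By Theorem 1 i) and iii) it omits zero. So its members are equicontinuous and have norm at least $2\rho$, for some $\rho>0$. For small $\Delta$ it follows that
$$
\|\mathcal O_i(x)-\mathcal O_i(x^*)\|_\infty\ge\rho\|x_U-x^*_U\|_\infty,\qquad x\in\mathbb X .
$$
Take $\rho$ and $\Delta$ common to all sensors. If sensor $i$ is not attacked, then $\|\mathcal O_i(\hat x^i)-\mathcal O_i(x^*)\|_\infty\le2\bar\Psi$. Hence $|\hat x^i_j-x^*_j|\le2\bar\Psi/\rho$ for $j\in U$. Such sensors form a strict majority of $\mathbb S_j$, so the median satisfies the same bound.

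ii) Change the $j$th entry of $x^*$ slightly to obtain $x'\in\mathbb X$. Sensors outside $\mathbb S_j$ are unaffected. Split $\mathbb S_j$ into two sets of size at most $s$. Let the first report the outputs of $x'$ when the state is $x^*$. Let the second report the outputs of $x^*$ when the state is $x'$. The two records coincide. \eop

{\bf Remark 2.} Algorithm 1 removes the search over sensor subsets, but each of its $p$ fits is a nonconvex problem. We claim neither a running time polynomial in $n$ nor a uniform bound on $c$ and $1/\Delta$. Also, $\mathbb E$ depends on the input signal, so an input computed from the true state may place that state in $\mathbb E$.

Voting over single-sensor estimates is a known device \cite{AY,MMST,LKS}. In those works it rests on structural hypotheses about a linear plant and its sensors. Here Theorem 1 supplies the required structure for every choice of elementary sensors, and voting reaches the information limit. Compared with \cite{Jao}, the linear part and the input need not be generic, constant or even continuous, and the relations excluded are transcendental as well as algebraic.

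\section{Illustrative Examples}

\subsection{Search Space Reduction}

{\bf Example 1.} Take a directed ring with $n\ge3$ nodes, $A=0$ and $u=0$. Without a nonlinearity, correcting $s$ attacks requires at least $2s+n$ linear sensors. Now add a quadratic $\varphi$ satisfying Assumption 2, which may be arbitrarily small. Outside $\mathbb E$, any $2s+1$ elementary sensors suffice. For $p=41$ and $s=20$, Algorithm 1 performs $41$ fits, whereas exhaustive search has $\binom{41}{20}\approx2.7\times10^{11}$ candidates.

{\bf Example 2.} Take three rings $V_1,V_2,V_3$, each with at least three nodes, and edges from $V_1$ to each of the other two. Under Assumption 2 there are four types, with upstream sets $V_1$, $V_1\cup V_2$, $V_1\cup V_3$ and $V_1\cup V_2\cup V_3$. If they contain $p_1,\dots,p_4$ sensors, the condition of Theorem 2 is $p_4+\min(p_2,p_3)\ge2s+1$.

\subsection{Sharpness of the Hypotheses}

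{\bf Example 3 (Exceptional curves occur).} Let $\mathcal G$ be strongly connected, with $d=2$, $A=0$ and $u=0$. Since $N=2^n-1$ is odd, some Darboux line is real. A linear sensor vanishing on it confuses all solutions on that line. So $\mathbb E$ contains a segment.

{\bf Example 4 (Two nodes are too few).} Take $n=2$, $A=0$, $u=0$ and a generic quadratic $\varphi$. Its three Darboux lines $l_j=0$ satisfy $\dot l_j=\kappa_jl_j$ with linear forms $\kappa_j$. Three such forms obey a relation $\sum c_j\kappa_j=0$. The real or imaginary part of $\sum c_j\log l_j$ is locally an elementary sensor that is constant along all solutions. Theorem 1 therefore fails without Assumption 1.

{\bf Example 5 (Analytic sensors are too many).} Let $A$ and $u$ be constant. Near any point that is not an equilibrium, the flow-box theorem gives a nonconstant analytic first integral. So ``elementary'' cannot be replaced by ``analytic'' in Theorem 1.

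\section{Conclusion}

For almost every polynomial nonlinearity on a graph whose components have at least three nodes, the type of an elementary sensor is its upstream set. This holds for every integrable linear part and input, outside a null set of initial states that does not depend on the sensor. Resilience to $s$ attacks then reduces to a count on the graph, and a median attains it. Discrete-time plants, special nonlinearities that violate Assumption 2, and quantitative bounds on the noise gain are not covered here.

\begin{thebibliography}{99}\small

\bibitem{AY} L. An and G.-H. Yang, ``Fast state estimation under sensor attacks: a senor categorization approach,'' arXiv:2011.03336, 2020.

\bibitem{FTD} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' {\it IEEE Trans. Autom. Control}, vol. 59, 2014.

\bibitem{ST} Y. Shoukry and P. Tabuada, ``Event-triggered state observers for sparse sensor noise/attacks,'' {\it IEEE Trans. Autom. Control}, vol. 61, 2016.

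\bibitem{MMST} Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, ``On the computational complexity of the secure state-reconstruction problem,'' {\it Automatica}, vol. 136, 2022.

\bibitem{KLSES} J. Kim, C. Lee, H. Shim, Y. Eun, and J.H. Seo, ``Detection of sensor attack and resilient state estimation for uniformly observable nonlinear systems having redundant sensors,'' {\it IEEE Trans. Autom. Control}, vol. 64, 2019.

\bibitem{CSH} M.S. Chong, H. Sandberg, and J.P. Hespanha, ``A secure state estimation algorithm for nonlinear systems under sensor attacks,'' arXiv:2008.12697, 2020.

\bibitem{Tak} F. Takens, ``Detecting strange attractors in turbulence,'' {\it Lecture Notes in Math.}, vol. 898, 1981.

\bibitem{Aey} D. Aeyels, ``Generic observability of differentiable systems,'' {\it SIAM J. Control Optim.}, vol. 19, 1981.

\bibitem{GK} J.-P. Gauthier and I. Kupka, {\it Deterministic Observation Theory and Applications}. Cambridge Univ. Press, 2001.

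\bibitem{NV} R. Navarrete and D. Viswanath, ``Prevalence of delay embeddings with a fixed observation function,'' {\it Physica D}, vol. 414, 2020.

\bibitem{Joly} R. Joly, ``Observation and inverse problems in coupled cell networks,'' {\it Nonlinearity}, vol. 25, 2012.

\bibitem{LSB} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Observability of complex systems,'' {\it Proc. Natl. Acad. Sci. USA}, vol. 110, 2013.

\bibitem{AAM} M.T. Angulo, A. Aparicio, and C.H. Moog, ``Structural accessibility and structural observability of nonlinear networked systems,'' arXiv:1812.04961, 2018.

\bibitem{McM} D. McMahon, ``An example of a universally observable dynamical system,'' {\it Systems Control Lett.}, vol. 8, 1987.

\bibitem{Jao} R. Jaoui, ``On the density of strongly minimal algebraic vector fields,'' arXiv:2301.06362, 2023.

\bibitem{Sei} A. Seidenberg, ``Differential ideals in rings of finitely generated type,'' {\it Amer. J. Math.}, vol. 89, 1967.

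\bibitem{SGA} A. Grothendieck, {\it Rev\^etements \'etales et groupe fondamental (SGA 1)}. Lecture Notes in Math., vol. 224, 1971.

\bibitem{Ros} M. Rosenlicht, ``On Liouville's theory of elementary functions,'' {\it Pacific J. Math.}, vol. 65, 1976.

\bibitem{GH} P. Griffiths and J. Harris, {\it Principles of Algebraic Geometry}. Wiley, 1978.

\bibitem{Cha} S. Chaiken, ``A combinatorial proof of the all minors matrix tree theorem,'' {\it SIAM J. Algebraic Discrete Methods}, vol. 3, 1982.

\bibitem{Ser} J.-P. Serre, {\it Topics in Galois Theory}. Jones and Bartlett, 1992.

\bibitem{CP} S.C. Coutinho and J.V. Pereira, ``On the density of algebraic foliations without algebraic invariant sets,'' {\it J. Reine Angew. Math.}, vol. 594, 2006.

\bibitem{LS} A. Lins Neto and M.G. Soares, ``Algebraic solutions of one-dimensional foliations,'' {\it J. Differential Geom.}, vol. 43, 1996.

\bibitem{Ume} H. Umemura, ``Second proof of the irreducibility of the first differential equation of Painlev\'e,'' {\it Nagoya Math. J.}, vol. 117, 1990.

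\bibitem{Ax} J. Ax, ``On Schanuel's conjectures,'' {\it Ann. of Math.}, vol. 93, 1971.

\bibitem{PS} M.J. Prelle and M.F. Singer, ``Elementary first integrals of differential equations,'' {\it Trans. Amer. Math. Soc.}, vol. 279, 1983.

\bibitem{LKS} J.G. Lee, J. Kim, and H. Shim, ``Fully distributed resilient state estimation based on distributed median solver,'' {\it IEEE Trans. Autom. Control}, vol. 65, 2020.

\end{thebibliography}
\end{document}
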